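\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cS}{\mathcal S}
\newcommand{\hS}{\widehat{\mathcal S}}
\newcommand{\cO}{\mathcal O}
\newcommand{\cK}{\mathcal K}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}

\title{An Internal Model Principle for Robust Harmonic Rejection\\ by Analytic Nonlinear Regulators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear internal model removes its own harmonics from the regulation error even when the plant is nonlinear and uncertain. This paper proves a converse. We consider a smooth plant, a non-constant ergodic exosystem, and a smooth finite-dimensional regulator that measures the error and produces an exponentially stable steady state. Robustness refers to unstructured plant perturbations that are small in an arbitrary $C^r$ norm. We show that the functions of the exosystem state with which the error is robustly uncorrelated are spanned by finitely many harmonics. Our main result concerns regulators with real-analytic dynamics. If such a regulator rejects given harmonics nominally, then it rejects them robustly if and only if, on the orbit carrying its steady state, it contains an exactly linear internal model driven by the error. The integrators of this model may be angular variables with a constant drift. Necessity holds locally for $C^\infty$ regulators whose linearization satisfies a controllability rank condition. We deduce that no analytic regulator robustly rejects a harmonic over a whole interval of frequencies, although a non-analytic one can. Finally, for periodic exosystems, $n$ regulator states robustly enforce at most $n$ independent constraints on the measured output, and an analytic regulator attaining this bound is locally a linear system on a Lie group.
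\end{abstract}

\section{Introduction}
\subsection{Problem Overview}
Consider an exosystem and a plant
\begin{equation}\label{plant}
\dot w=s(w),\qquad \dot x=f(w,x,u),\qquad y=h(w,x),
\end{equation}
in feedback with a regulator
\begin{equation}\label{reg}
\dot z=g(z,y),\qquad u=k(z,y),\qquad z\in\R^n .
\end{equation}
The regulation error $e=Cy\in\R^{n_e}$, with $C=(I\ \,0)$, is part of the measured output $y\in\R^{n_y}$.

For linear systems, the internal model principle \cite{FW,Dav} has two halves. A stabilizing regulator that contains the system
\begin{equation}\label{lim}
\dot\eta=\Phi\eta+Ge,
\end{equation}
where $\Phi$ suitably replicates the modes of the exosystem, regulates $e$ to zero robustly. Conversely, every robust linear regulator contains such a system. The second half tells the designer that there is no other architecture to look for.

For nonlinear systems, exact regulation can be achieved nominally for large classes of plants \cite{MPI}, but it is fragile. Following a conjecture in \cite{BAMP}, Bin, Astolfi and Marconi \cite[Theorem~5]{BAM} gave a plant for which no $C^1$ finite-dimensional regulator is robust to $C^0$ perturbations. They proposed to ask which weaker steady-state properties can be made robust. They proved that the first half of the principle survives in this form: a robustly stabilizing regulator containing \eqref{lim} removes the frequencies of $\Phi$ from the error \cite[Theorems~2 and~3]{BAM}. Designs based on this fact are given in \cite{GP,APM1,APM2}.

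This leaves the second half open. Which properties of the error can be robust at all? Is a linear internal model the only way to obtain them, or can a nonlinear or adaptive regulator do more?

The known necessary conditions do not settle these questions. Those of Hepburn and Wonham \cite{HW}, Byrnes and Isidori \cite{BI} and Sontag \cite{Son} assume exact regulation, and they conclude that a subsystem can generate certain signals when $e\equiv0$. The closest result is \cite{BAM24}, where a robust internal model is shown to be linear. That result concerns exact regulation and a particular class of regulators, and it requires a star-shaped attractor. Here the error does not vanish in steady state, and no structure is imposed on the plant or on the regulator.

\subsection{A Motivating Example}\label{s.mot}
Let $\dot w_1=\varrho w_2$, $\dot w_2=-\varrho w_1$, $|w|=1$, with $\varrho>0$ unknown, and let $\dot e=-e+w_1+u$. Consider the adaptive regulator
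\begin{equation}\label{adapt}
\dot z_1=e-(z_3-z_2e)z_2,\qquad \dot z_2=z_1,\qquad \dot z_3=(z_1-z_2)e,\qquad u=-z_1 ,
\end{equation}
in the spirit of \cite{SIM}. The function
\[
e^2+(z_1-w_1)^2+(\varrho z_2+w_2)^2+(z_3-z_2e-\varrho^2)^2
\]
has derivative $-2e^2$. LaSalle's principle, applied to the periodic linearization, shows that its zero set is exponentially stable. So \eqref{adapt} regulates the nominal plant exactly, for every $\varrho$.

A small nonlinear perturbation of the plant creates higher harmonics. One might expect the regulator to stay locked on the fundamental harmonic and to keep cancelling it, as an oscillator tuned to $\varrho$ would. Theorem~\ref{t.freq} shows that this fails for all $\varrho$ outside a discrete set, and that it also fails for every other exponentially stabilizing analytic regulator. Robust cancellation needs an exactly linear oscillator inside the regulator, and a finite-dimensional state has room for only finitely many frequencies.

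\subsection{Contributions and Organization of the Paper}
All results assume smooth data, a non-constant ergodic exosystem and an exponentially stable nominal steady state (Assumptions~\ref{a.exo} and~\ref{a.stab}).

Theorem~\ref{t.which} shows that the only robust correlation properties of the error are rejections of harmonics, with at most $n$ real constraints. Theorem~\ref{t.main} is the internal model principle for regulators with analytic $g$. It states that nominal rejection is robust if and only if a submersion maps the regulator, restricted to an orbit, to \eqref{lim}, up to a constant drift in the integrators. It also gives an equivalent rank test at a single point. No minimum-phase, controllability or small-signal assumption is made. Theorem~\ref{t.smooth} gives local necessity for $C^\infty$ regulators under a controllability condition, and Theorem~\ref{t.freq} treats uncertain frequencies for analytic $g$. Theorem~\ref{t.lie} treats nonlinear constraints on periodic steady states.

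The proofs use some classical ideas. The adjoint argument comes from optimal control. The passage from vanishing averages to a state function is analogous to Liv\v sic's theorem \cite{Liv}. The bracket space is the one used by Coron \cite{Cor}, and the construction of a map from bracket relations goes back to Krener \cite{Kre}. The link with robustness is Lemma~\ref{l.br}: a perturbation concentrated near one exosystem state moves the regulator's input at that state while barely moving anything else.

Section~\ref{s.pre} contains preliminaries and Section~\ref{s.frame} sets up the framework. Section~\ref{s.lin} proves the necessity of linear internal models, and Section~\ref{s.non} deals with nonlinear ones. The remaining proofs are in the Appendix.

\section{Preliminaries}\label{s.pre}
\subsection{Notation}
Smooth means $C^\infty$ and analytic means real analytic. All maps in \eqref{plant} and \eqref{reg} are smooth. The flow of the exosystem is $\varphi_t$. Jacobians are written $g_z,g_y,f_u$, and so on. We put $\partial_i=\partial/\partial y_i$, and $C_i$ is the $i$-th column of $C$. Covectors are rows. For a function $a$ of $w$, $\dot a$ is its derivative along $\varphi_t$.

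\subsection{Brackets and Orbits}
For vector fields $X(z,y)$ and $X'(z,y)$, let $\ad_XX'=[X,X']=X'_zX-X_zX'$, with $y$ frozen. The \emph{bracket space} $\cS$ of $\dot z=g(z,y)$ is the smallest real vector space that contains the fields $\partial_ig$ and is invariant under $\ad_g$ and all $\partial_i$. Its set of values at $(z,y)$ is $\cS(z,y)$. The space $\cS$ is closed under brackets. This follows by induction from
\[
\ad_{\partial_iX}=\partial_i\ad_X-\ad_X\partial_i,\qquad \ad_{[g,X]}=\ad_g\ad_X-\ad_X\ad_g .
\]

Given $\Phi\in\R^{m\times m}$ and $G\in\R^{m\times n_e}$, let $\hS$ be the bracket space of the augmented system
\begin{equation}\label{aug}
\dot z=g(z,y),\qquad\dot\eta=\Phi\eta+GCy .
\end{equation}
Its elements are pairs $(X,\kappa)$ with $X\in\cS$ and $\kappa\in\R^m$ constant. They are generated from $(\partial_ig,GC_i)$ by
\begin{equation}\label{rules}
(X,\kappa)\mapsto(\partial_iX,0),\qquad (X,\kappa)\mapsto([g,X],-\Phi\kappa).
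\end{equation}
The bracket of $(X,\kappa)$ and $(X',\kappa')$ is $([X,X'],0)$. The values of $\hS$ do not depend on $\eta$, and $\hS(z,y)$ projects onto $\cS(z,y)$. Hence these two spaces have equal dimension exactly when $\hS(z,y)$ is the graph of a linear map on $\cS(z,y)$.

The \emph{orbit} of a point is the set reached from it with piecewise constant inputs, moving forward and backward in time. When $g$ is analytic, the following standard facts hold \cite{Nag,SJ}, \cite[Chapter~5]{AS}.
\begin{itemize}
\item[(F1)] $\cS(z,y)$ does not depend on $y$. We then write $\cS(z)$.
\item[(F2)] Each orbit $\cO$ is a connected analytic immersed submanifold, and $T_z\cO=\cS(z)+\R g(z,y)$ for all $z\in\cO$ and all $y$.
\item[(F3)] Along a trajectory with smooth input, the transition matrix of $g_z$ maps $\cS(z(t_0))$ onto $\cS(z(t_1))$.
\end{itemize}
Fact (F1) is Taylor's formula in $y$. For (F3), recall that the module generated by a family of analytic fields is locally finitely generated. Along the trajectory, a matrix $E$ of local generators then satisfies $\dot E=g_zE+EN(t)$ for some matrix $N$. The same facts apply to \eqref{aug}. In particular, $\dim\cS(z)$ and $\dim\hS(z)$ are constant along trajectories and on orbits. They are also lower semicontinuous in $z$.

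\section{The Framework}\label{s.frame}
\subsection{Steady States and Perturbations}
Write $F=(f,h)$ and $\xi=(x,z)$, and let $F^\circ$ be the nominal plant. The following assumptions are in force throughout.

\begin{assumption}\label{a.exo}
The exosystem evolves on a compact invariant set $W$ that has more than one point and is the support of an ergodic invariant probability measure $\mu$.
\end{assumption}

Periodic orbits, quasi-periodic tori and many chaotic attractors satisfy this assumption. If an exosystem has several such sets, the results apply to each of them. Almost every point of $W$ has a dense trajectory. We fix one such point $w_0$, which is not an equilibrium.

\begin{assumption}\label{a.stab}
There is a continuous map $\xi^\circ=(x^\circ,z^\circ)$ on $W$ whose graph is invariant for the nominal closed loop. The linearization in $\xi$ along the trajectories in this graph is exponentially stable, uniformly on $W$.
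\end{assumption}

Fix a product $P$ of closed balls in the $w$, $x$ and $u$ spaces whose interior contains the nominal steady state. Let $\|\cdot\|_r$ be the $C^r$ norm on $P$.

We use the standard persistence properties of exponentially stable invariant graphs. They follow from the contraction principle applied to the variation of constants formula for $\xi-\xi^\circ$. If $F$ is smooth and $\|F-F^\circ\|_1$ is small, there is a unique continuous invariant graph $\xi_F$ near $\xi^\circ$. It satisfies Assumption~\ref{a.stab}, it tends to $\xi^\circ$ as $F\to F^\circ$, and it uniformly attracts a tube around $\xi^\circ$ that does not depend on $F$. As an element of $C^0(W)$, it depends smoothly on finitely many parameters whenever $F$ does. The same holds if $s$ is replaced by $\varrho s$ with $\varrho$ near $1$, as one sees by rescaling time. We write $z_F$, $y_F$ and $e_F$ for the corresponding functions on $W$.

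\subsection{Robustness}
\begin{definition}[Robust Property]
A property holds \emph{robustly} if there are $r\ge1$ and $\varepsilon>0$ such that $\xi_F$ has the property for every smooth $F$ with $\|F-F^\circ\|_r<\varepsilon$.
\end{definition}

The exosystem is not perturbed, and $r$ may be arbitrarily large. If the initial conditions cover a tube around $\xi^\circ$, the graph of $\xi_F$ lies in the limit set considered in \cite{BAM}. Robustness in the sense of \cite{BAM}, for the weak $C^r$ topology on smooth plants, then implies robustness in the present sense.

Let $\cK$ be the vector space of all continuous $\psi:W\to\R^{1\times n_e}$ such that
\begin{equation}\label{corr}
\int_W\psi\,e_F\,d\mu=0
\end{equation}
holds robustly. By the ergodic theorem, \eqref{corr} says that $\psi(w(t))e(t)$ has zero time average along almost every steady-state trajectory.

\begin{definition}[Harmonic Rejection]
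A \emph{harmonic pair} of order $m$ is a controllable pair $(\Phi,G)$, with $\Phi\in\R^{m\times m}$ skew-symmetric, for which there is a continuous $\chi:W\to\R^{m\times m}$ with $\chi(\varphi_tw_0)=\exp(-\Phi t)$. The pair is \emph{rejected} for the plant $F$ if $\int_W\chi Ge_F\,d\mu=0$.
\end{definition}

By density, $\chi$ is orthogonal and $\dot\chi=-\chi\Phi$ on all of $W$.

\begin{example}\label{e.per}
Let $W$ be a periodic orbit of period $T$. Let $(\Phi,G)$ be controllable, with $\Phi$ skew-symmetric and with eigenvalues $2\pi ij/T$, $|j|\le N$, each of multiplicity $n_e$. Up to a linear change of coordinates, this is the internal model of \cite[Section~IV-B]{BAM}. Rejecting it means that the mean and the first $N$ harmonics of $e$ vanish, which is the property $\mathcal P_T$ of that paper.
\end{example}

\begin{definition}[Embedded Linear Model]\label{d.emb}
Let $\cO\subset\R^n$ be a connected immersed submanifold and $Y\subset\R^{n_y}$ a connected open set, with $g(\cdot,y)$ tangent to $\cO$ for $y\in Y$. The regulator \emph{embeds} $(\Phi,G)$ on $\cO\times Y$ if there are a smooth submersion $\tau:\cO\to\R^m$ and a constant $c\in\ker\Phi$ such that
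\begin{equation}\label{imp}
D\tau(z)\,g(z,y)=\Phi\tau(z)+GCy+c\qquad\text{for all }(z,y)\in\cO\times Y .
\end{equation}
The map $\tau$ may be multivalued, that is, defined on the universal cover of $\cO$, provided that its branches differ by constants in $\ker\Phi$.
\end{definition}

If we complete $\eta_{\rm im}=\tau(z)$ to local coordinates $(\eta_{\rm im},\eta_{\rm st})$ on $\cO$, the regulator becomes
\[
\dot\eta_{\rm im}=\Phi\eta_{\rm im}+Ge+c,\qquad \dot\eta_{\rm st}=\phi(\eta_{\rm st},\eta_{\rm im},y).
\]
For $c=0$, this is the post-processing structure assumed in \cite[Section~IV]{BAM}. The drift and the multivaluedness affect only the integrators, and both are absent if $\Phi$ is invertible.

\subsection{Variations of the Steady State}
Most arguments need only the additive perturbations $(f^\circ+d_x(w),\,h^\circ+d_y(w))$. Let $\cD$ be the set of smooth $d=(d_x,d_y)$ with $\|d\|_r<\varepsilon$, where $r$ and $\varepsilon$ come from the robust property under study. We use the subscript $d$ in place of $F$. The derivative $(\delta\xi,\delta y)$ of the steady state in a smooth direction $b=(b_x,b_y)$ is the unique bounded solution of
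\begin{equation}\label{var}
\delta\dot\xi=A\,\delta\xi+Bb,\qquad\delta y=H\delta\xi+b_y ,
\end{equation}
where, along the steady state,
\[
A=\begin{pmatrix}f_x+f_uk_yh_x&f_uk_z\\ g_yh_x&g_z\end{pmatrix},\qquad
B=\begin{pmatrix}I&f_uk_y\\0&g_y\end{pmatrix},\qquad H=(h_x\ \ 0).
\]
The pair $(\delta z,\delta y)$ solves the linearized regulator equation
\begin{equation}\label{linreg}
\delta\dot z=g_z\delta z+g_y\delta y .
\end{equation}
Conversely, every solution of \eqref{linreg} gives a solution of \eqref{var}, with $\delta x=0$ and input
\begin{equation}\label{real}
b=\big(-f_u(k_z\delta z+k_y\delta y),\ \delta y\big).
\end{equation}

\begin{lemma}\label{l.adj}
Fix $d\in\cD$ and continuous rows $\alpha,\beta$ on $W$. Suppose that $\int_W(\alpha\,\delta z+\beta\,\delta y)\,d\mu=0$ for every smooth $b$. Let $\ell=(\ell_1,q)$, partitioned as $(x,z)$, be the unique bounded solution of
\begin{equation}\label{adj}
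\dot\ell=-\ell A+(0,\alpha)+\beta H .
\end{equation}
Then $\dot q=-qg_z+\alpha$ and $qg_y=\beta$ on $W$.
\end{lemma}

Fix now a point $w\in W$ that is not an equilibrium, and evaluate all functions along $\varphi_tw$. Call a sequence of smooth directions $b_j$ \emph{vanishing} if it is uniformly bounded on $W$ and $b_j(\varphi_tw)\to0$ for almost every $t$. Call a family of functions $a_d(t)$, $d\in\cD$, \emph{diffuse} if it has directional derivatives with respect to $d$ and if, for every $d$ and $t$, these tend to zero along every vanishing sequence.

By \eqref{var} and dominated convergence, $\xi_d$ is diffuse. Along a vanishing sequence, $\delta\xi$ and $\delta y$ are uniformly bounded and $\delta y\to0$ almost everywhere. The solution $\ell_d$ of \eqref{adj} is also diffuse, provided that $\alpha_d$ and $\beta_d$ have directional derivatives in $C^0(W)$ that are uniformly bounded and tend to zero almost everywhere along vanishing sequences. Indeed, $\delta\ell$ is the bounded solution of the same adjoint equation with forcing $-\ell\,\delta A+(0,\delta\alpha)+\delta(\beta H)$. The output $y_d$ is not diffuse, and the next lemma exploits this difference.

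\begin{lemma}\label{l.br}
Let $\dot\zeta=\tilde g(\zeta,y)$ be a smooth system. Suppose that diffuse families $\zeta_d(t)$ and $\lambda_d(t)$ satisfy, for all $d\in\cD$ and $t\in\R$,
\[
\dot\zeta_d=\tilde g(\zeta_d,y_d),\qquad\dot\lambda_d=-\lambda_d\,\tilde g_\zeta(\zeta_d,y_d),\qquad\lambda_d\,\tilde g_y(\zeta_d,y_d)=0 .
\]
Then $\lambda_dX(\zeta_d,y_d)\equiv0$ for every $d\in\cD$ and every $X$ in the bracket space of $\tilde g$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{ap.lem}.

\section{Necessity of Linear Internal Models}\label{s.lin}
\subsection{Only Harmonics Can Be Rejected Robustly}
\begin{theorem}\label{t.which}
Under Assumptions~\ref{a.exo} and~\ref{a.stab}, $m:=\dim\cK\le n$. If $m>0$, there is a harmonic pair $(\Phi,G)$ of order $m$ such that the rows of $\chi G$ form a basis of $\cK$.
\end{theorem}

The proof is in Appendix~\ref{ap.which}. For any harmonic pair, the rows of $\chi G$ are independent, by controllability. So the dimension $(2N+1)n_e$ in Example~\ref{e.per} cannot be lowered by a nonlinear design. If the exosystem has no continuous eigenfunction with nonzero frequency, for instance if $\mu$ is mixing, then $\cK$ contains only constants. Finally, since $C^0(W)$ is infinite-dimensional, the property $e_F\equiv0$ is never robust under our assumptions.

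\subsection{The Internal Model Principle}
\begin{theorem}\label{t.main}
Let Assumptions~\ref{a.exo} and~\ref{a.stab} hold and let $g$ be analytic. Let $\cO$ be the orbit of the regulator through $\bar z:=z^\circ(w_0)$. For a harmonic pair $(\Phi,G)$ that is rejected for the nominal plant, the following are equivalent.
\begin{enumerate}
\item[(i)] The pair $(\Phi,G)$ is rejected robustly.
\item[(ii)] $\dim\hS(\bar z)=\dim\cS(\bar z)$.
\item[(iii)] The regulator embeds $(\Phi,G)$ on $\cO\times\R^{n_y}$.
\end{enumerate}
In this case $\tau$ is analytic, and (i) holds with $r=1$. If $\Phi$ is invertible or $\cO=\R^n$, then $\tau$ is single-valued and $c=0$.
\end{theorem}

Statement (i) concerns one plant, one steady state and small perturbations, whereas (iii) is global and does not involve the plant's equations. Suppose, for instance, that the regulator satisfies the Lie algebra rank condition everywhere, so that $\cO=\R^n$. Then (i) implies that
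\[
\int_0^t\exp(-\Phi\sigma)\,Ge(\sigma)\,d\sigma=\exp(-\Phi t)\,\tau(z(t))-\tau(z(0))
\]
along every trajectory of the regulator. It therefore rejects the same harmonics for every plant and every exogenous signal for which its state stays bounded.

The proof has three ingredients. The first two do not require analyticity.

\begin{proposition}\label{p.graph}
Suppose that a harmonic pair $(\Phi,G)$ is rejected robustly. Let $d\in\cD$, and let $w\in W$ not be an equilibrium. Then $\hS(z_d(w),y_d(w))$ is the graph of a linear map on $\cS(z_d(w),y_d(w))$.
\end{proposition}
\begin{proof}
Differentiate the identity $\int_W\chi GCy_d\,d\mu=0$ with respect to $d$, and apply Lemma~\ref{l.adj} to each row, with $\alpha=0$. This gives a diffuse family of matrices $Q_d$ with
\[
\dot Q_d=-Q_dg_z,\qquad Q_dg_y=\chi GC .
\]
Let $\eta_d$ solve $\dot\eta_d=\Phi\eta_d+GCy_d$ with $\eta_d(0)=0$. It is diffuse by dominated convergence. Since $\dot\chi=-\chi\Phi$, the state $(z_d,\eta_d)$ and each row of $(Q_d,-\chi)$ satisfy the hypotheses of Lemma~\ref{l.br} for the system \eqref{aug}. Hence $\kappa=\chi^{-1}Q_dX(z_d,y_d)$ for all $(X,\kappa)\in\hS$.
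\end{proof}

\begin{lemma}\label{l.int}
Let $(\Phi,G)$ be a harmonic pair, and let $\cO$ and $Y$ be as in Definition~\ref{d.emb}. Suppose that, at every $(z,y)\in\cO\times Y$, we have $\cS(z,y)=T_z\cO$ and $\hS(z,y)$ is the graph of a linear map $\Theta(z,y)$. Then the regulator embeds $(\Phi,G)$ on $\cO\times Y$, with $D\tau=\Theta$. If $g$ and $\cO$ are analytic, so is $\tau$.
\end{lemma}

\begin{lemma}\label{l.an}
Let $g$ be analytic. Let $z_{F,\varrho}$ be the steady state of the regulator for the plant $F$ and the exosystem $\dot w=\varrho s(w)$. If $\|F-F^\circ\|_1$ and $|\varrho-1|$ are small, then the following hold.
\begin{enumerate}
\item[(a)] For every $w\in W$ and every pair $(\Phi,G)$, each of $\dim\cS$ and $\dim\hS$ takes the same value at $z_{F,\varrho}(w)$ as at $z^\circ(w)$.
\item[(b)] Along a steady-state trajectory, every bounded continuous solution $(\delta z,\delta y)$ of \eqref{linreg} on $\R$ satisfies $\delta z(t)\in\cS(z(t))$.
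\end{enumerate}
\end{lemma}

These two lemmas are proved in Appendix~\ref{ap.int}.

\begin{proof}[Proof of Theorem~\ref{t.main}]
(i)$\Rightarrow$(ii) is Proposition~\ref{p.graph} with $d=0$ and $w=w_0$.

(ii)$\Rightarrow$(iii). Along the nominal trajectory, $(\dot z^\circ,\dot y^\circ)$ is a bounded solution of \eqref{linreg}. By Lemma~\ref{l.an}(b), $g(\bar z,y^\circ(w_0))\in\cS(\bar z)$, so (F2) gives $T_{\bar z}\cO=\cS(\bar z)$. The dimensions of $T_z\cO$, $\cS(z)$ and $\hS(z)$ are constant on $\cO$. They agree at $\bar z$, hence everywhere on $\cO$, and Lemma~\ref{l.int} applies.

(iii)$\Rightarrow$(ii). Differentiating \eqref{imp} in $y_i$ gives $D\tau\,\partial_ig=GC_i$. If $D\tau X\equiv\kappa$ on $\cO\times\R^{n_y}$, then $D\tau\,\partial_iX=0$, and \eqref{imp} gives $D\tau\,[g,X]=-\Phi\kappa$. By \eqref{rules}, $D\tau X=\kappa$ for all $(X,\kappa)\in\hS$.

(ii)$\Rightarrow$(i). Let $W_*$ be the set of points with dense trajectory. It is invariant, Borel and of full measure. The functions $\dim\cS(z^\circ(\cdot))$ and $\dim\hS(z^\circ(\cdot))$ are lower semicontinuous and constant along trajectories. So each equals its maximum over $W$ at every point of $W_*$, and by (ii) they agree on $W_*$. By Lemma~\ref{l.an}(a), $\hS(z_F(w))$ is then the graph of a linear map $\Theta_F(w)$, for all $w\in W_*$ and all $F$ in a small $C^1$ ball around $F^\circ$.

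Fix $F$ in this ball and put $F_\sigma=F^\circ+\sigma(F-F^\circ)$ for $\sigma\in[0,1]$. Let $(\delta z,\delta y)$ be the derivative of $(z_{F_\sigma},y_{F_\sigma})$ with respect to $\sigma$. It is a bounded solution of \eqref{linreg}. By Lemma~\ref{l.an}(b), the function
\[
V=\chi\,\Theta_{F_\sigma}\,\delta z
\]
is well defined on $W_*$. It is Borel, because $\hS$ is spanned by countably many continuous fields. By (F3) and variation of constants, a solution of the linearization of \eqref{aug} that starts in $\hS$ stays in $\hS$. Hence $\delta\eta=\Theta_{F_\sigma}\delta z$ satisfies $\delta\dot\eta=\Phi\delta\eta+GC\delta y$, which gives $\dot V=\chi GC\delta y$. The ergodic theorem yields, almost everywhere,
\[
\int_W\chi GC\delta y\,d\mu=\lim_{t\to\infty}\frac{V\circ\varphi_t-V}{t}.
\]
The quotient tends to zero in measure, since $V$ is finite and $\mu$ is invariant. So $\int_W\chi Ge_{F_\sigma}\,d\mu$ does not depend on $\sigma$. It vanishes at $\sigma=0$ by hypothesis, which proves (i) with $r=1$.

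The last statement is immediate if $\Phi$ is invertible. If $\cO=\R^n$, then $\tau$ is single-valued because $\R^n$ is simply connected. Let $\Pi$ be the orthogonal projection onto $\ker\Phi$, so that $\Pi\chi=\Pi$. The continuous function $\Pi\tau(z^\circ)$ on $W$ has derivative $\Pi\chi Ge^\circ+c$. Integrating over $W$ gives $c=0$.
\end{proof}

The next examples show that the qualifications in the theorem are needed.

\begin{example}[Angular Integrators]
Let $\dot w=iw$ on the unit circle of $\C$. Consider the plant $\dot e=-e+\operatorname{Im}(w\bar u)$ and the phase-locked loop
\[
\dot z=(1-|z|^2)z+i(1+e)z,\qquad u=z\in\C .
\]
The steady state $z=w$, $e=0$ is exponentially stable. In every nearby steady state, $\arg z$ advances by $2\pi$ in one period. So the mean of $e$ vanishes robustly, that is, $(\Phi,G)=(0,1)$ is rejected robustly. The orbit is the unit circle, and \eqref{imp} forces $\tau=\arg z$, up to a constant, and $c=1$.
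\end{example}

\begin{example}[Restriction to the Orbit]\label{e.orb}
Take any exosystem satisfying Assumption~\ref{a.exo}, the plant $\dot e=-e+u$, and the regulator $\dot z_1=e+z_2e^2$, $\dot z_2=-z_2$, $u=-z_1$. The mean is rejected robustly, and $\tau=z_1$ on the orbit $\{z_2=0\}$. On an open subset of $\R^2$, \eqref{imp} would require both $\partial\tau/\partial z_1=1$ and $z_2\,\partial\tau/\partial z_1=0$.
\end{example}

\begin{example}[Constant Exosystems]
Let $W$ be a single point. For the plant of Example~\ref{e.orb}, the regulator $\dot z=e+e^2$, $u=-z$ achieves $e=0$ robustly. It embeds no linear model, since $\tau'(z)(e+e^2)=e+c$ has no solution.
\end{example}

\subsection{Smooth Regulators}
Along the nominal trajectory through $w$, put $B_0=g_y$ and $B_{j+1}=\dot B_j-g_zB_j$. The \emph{controllability rank condition} holds at $w$ if the columns of $B_0,B_1,\dots$ span $\R^n$ at $t=0$. It implies that \eqref{linreg} is controllable on every subinterval of a neighborhood of $t=0$ \cite{SM}.

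\begin{theorem}\label{t.smooth}
Let Assumptions~\ref{a.exo} and~\ref{a.stab} hold, with $g$ smooth. Let $w\in W$ not be an equilibrium, and let the controllability rank condition hold at $w$. If a harmonic pair is rejected robustly, then the regulator embeds it on an open neighborhood of $(z^\circ(w),y^\circ(w))$.
\end{theorem}

The proof is in Appendix~\ref{ap.smooth}. The rank condition cannot simply be dropped. In Example~\ref{e.orb}, replace the regulator dynamics by $\dot z_1=e+\vartheta(z_2)e^2$, $\dot z_2=-z_2+e^2$, where $\vartheta$ is smooth and vanishes exactly on $[0,\infty)$. Every steady state has $z_2\ge0$, so the mean is rejected robustly. Near the origin, however, \eqref{imp} would imply $z_2\vartheta(z_2)\equiv c$.

\subsection{Uncertain Frequencies}
Let $\cK_\varrho$ be the space $\cK$ for the exosystem $\dot w=\varrho s(w)$, with the same nominal plant and the same regulator.

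\begin{theorem}\label{t.freq}
Let Assumptions~\ref{a.exo} and~\ref{a.stab} hold and let $g$ be analytic. There is an open interval $I\ni1$ such that each non-constant continuous $\psi$ belongs to $\cK_\varrho$ for at most finitely many $\varrho\in I$.
\end{theorem}
\begin{proof}
Choose $I$ so that Lemma~\ref{l.an} applies. For each $i$, the values of $\ad_g^j\partial_ig$, $0\le j\le n$, at $(z^\circ(w_0),y^\circ(w_0))$ are linearly dependent. So $\pi_i(\ad_g)\partial_ig$ vanishes at that point for some nonzero polynomial $\pi_i$. The product $\pi=\prod_i\pi_i$ does not depend on $\varrho$.

Let $\psi\in\cK_\varrho$, and let $(\Phi,G)$ be the pair that Theorem~\ref{t.which} associates with $\cK_\varrho$. Then $t\mapsto\psi(\varphi_tw_0)$ is a non-constant trigonometric polynomial. Fix one of its angular frequencies $\nu\ne0$, independently of $\varrho$. Then $\pm i\varrho\nu$ are eigenvalues of $\Phi$.

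Apply Proposition~\ref{p.graph} to the exosystem $\varrho s$, and then Lemma~\ref{l.an}(a). This shows that $\hS(z^\circ(w_0))$ is a graph for this pair. By \eqref{rules}, $\pi_i(-\Phi)GC_i=0$ for all $i$, and so $\pi(-\Phi)G=0$. Controllability gives $\pi(-\Phi)=0$. Thus $\pi(i\varrho\nu)=0$, which holds for only finitely many $\varrho$.
\end{proof}

Applied with $\psi=w_1$ around each $\varrho>0$, this proves the claim made in Section~\ref{s.mot}. Analyticity is essential here.

\begin{example}[A Non-Analytic Adaptive Regulator]
Let $\dot w=i\varrho w$ with $|w|=1$, let $\dot e=-e+\operatorname{Re}w+u$, and let $y=(e,y_{\rm a})$ with $y_{\rm a}=w$ nominally. Consider
\begin{gather*}
\dot\theta=\omega+\beta(\theta)a,\qquad\dot\omega=\frac{\beta(\theta)a}{2\pi},\qquad
\dot a=\alpha(\theta)\big(\operatorname{Im}(y_{\rm a}\exp(-i\theta))-a\big),\\
\dot\eta=i\omega\eta+e,\qquad u=-\operatorname{Re}\eta .
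\end{gather*}
The angle $\theta$ can be realized on an exponentially attracting circle in the plane. The functions $\alpha,\beta\ge0$ are smooth and are supported on disjoint intervals of a short arc, with $\alpha$ first and $\int\beta=1$.

For $\varrho=1$ there is the steady state $\theta=\arg w$, $\omega=1$, $a=0$, $\eta=w$, $e=0$. As the arc shrinks and $\int\alpha\to\infty$, the monodromy of the linearized $(\theta,\omega,a)$ subsystem tends to the nilpotent map
\[
(\theta,\omega,a)\mapsto\big(2\pi\omega-\theta,\ \omega-\theta/(2\pi),\ -\theta\big).
\]
The $(e,\eta)$ subsystem is Hurwitz. So Assumption~\ref{a.stab} holds for suitable fixed $\alpha$ and $\beta$.

For $(F,\varrho)$ near $(F^\circ,1)$, the steady state has period $2\pi/\varrho$, and $\theta$ increases through one turn per period. The variable $a$ is constant while $\theta$ crosses the support of $\beta$. Periodicity of $\omega$ forces this constant to be zero. Hence $\omega$ is constant and $\dot\theta=\omega$, so $\omega=\varrho$. The equation for $\eta$ now shows that the fundamental harmonic of $e$ vanishes. This holds robustly for every $\varrho$ near $1$.
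\end{example}

\section{Regulators with Nonlinear Internal Models}\label{s.non}
We now allow nonlinear steady-state properties. Let $W$ be a periodic orbit of period $T$. We say that the regulator \emph{robustly enforces $m$ independent constraints} if $J(y_F)=0$ holds robustly for some $C^1$ map $J$ from a neighborhood of $y^\circ$ in $C^0(W,\R^{n_y})$ to $\R^m$, with $DJ(y^\circ)$ onto.

A \emph{linear system on a Lie group} $\mathbb G$ (see \cite{Jou}) has the form
\begin{equation}\label{lie}
\dot\gamma=\mathcal X(\gamma)+L(y)\gamma .
\end{equation}
Here the flow of $\mathcal X$ consists of automorphisms $\mathcal A_t$ of $\mathbb G$, and $L(y)\gamma$ is a right-invariant field, which we allow to depend nonlinearly on $y$. The model \eqref{lim} is such a system on the abelian group $\R^m$.

The solutions of \eqref{lie} are $\gamma(t)=\gamma_1(t)\mathcal A_t(\gamma(0))$, where $\gamma_1$ starts at the identity. Suppose that $\mathcal A_T=\mathrm{id}$. Then a $T$-periodic steady state forces $\gamma_1(T)$ to be the identity, whatever the plant is. This amounts to $\dim\mathbb G$ constraints on $y$. The next theorem shows that analytic regulators of minimal order are locally of the form \eqref{lie}.

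\begin{theorem}\label{t.lie}
Let $W$ be a periodic orbit and let Assumption~\ref{a.stab} hold. If the regulator robustly enforces $m$ independent constraints, then $m\le n$. If $m=n$ and $g$ is analytic, then the orbit $\cO$ through $z^\circ(w_0)$ is open. Moreover, near each point of $\cO$, an analytic change of coordinates takes $\dot z=g(z,y)$, for all $y$, to the form \eqref{lie} on a Lie group of dimension $n$.
\end{theorem}

The proof is in Appendix~\ref{ap.lie}. Non-abelian groups do occur.

\begin{example}
Take any periodic exosystem, the plant $\dot x=-x+u$, $y=e=x\in\R^3$, and the regulator
\[
\dot z=\tfrac12\big(e+e\times z+(e\cdot z)z\big),\qquad u=-z .
\]
This is the kinematics of a rotation with angular velocity $e$, in Rodrigues parameters. The zero steady state is exponentially stable. Three constraints hold robustly: the rotation generated by $e$ over one period is the identity.

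The linearized regulator consists of three integrators, and yet $\cK=\{0\}$. Indeed, the fields $\partial_ig$ span a copy of $\mathfrak{so}(3)$, so each is a bracket of the other two. For any pair, $\hS$ therefore contains both $(\partial_ig,GC_i)$ and $(\partial_ig,0)$. By Proposition~\ref{p.graph}, robust rejection would force $G=0$.
\end{example}

\section{Conclusions}
For analytic regulators with an exponentially stable steady state over a non-constant ergodic exosystem, both halves of the internal model principle hold once exact regulation is replaced by harmonic rejection. The post-processing architecture of \cite{BAM} is then necessary on the orbit that carries the steady state, up to coordinates and angular integrators. Within this class, nonlinearity cannot save states, and it cannot make the cancellation of a harmonic robust to uncertainty in its frequency. It can enforce different constraints, through models on non-abelian groups.

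Steady states that are only asymptotically stable, and regulators of finite smoothness or with jumps, are not covered here. The structure of regulators that robustly enforce $m<n$ nonlinear constraints also remains open.

\appendices
\section{Proofs of Lemmas~\ref{l.adj} and~\ref{l.br}}\label{ap.lem}
\begin{proof}[Proof of Lemma~\ref{l.adj}]
Let $U(t,w)$ be the transition matrix of $A$ along $\varphi_tw$. The bounded solution of \eqref{adj} is the continuous function
\[
\ell(w)=-\int_0^\infty\big((0,\alpha)+\beta H\big)(\varphi_tw)\,U(t,w)\,dt .
\]
By \eqref{var} and \eqref{adj},
\[
\tfrac{d}{dt}(\ell\,\delta\xi)=\alpha\,\delta z+\beta\,\delta y+\big(\ell B-(0,\beta)\big)b .
\]
The left side has zero integral over $W$, because $\mu$ is invariant. Hence $\int_W(\ell B-(0,\beta))b\,d\mu=0$ for all smooth $b$. Since $\mu$ has full support, $\ell B=(0,\beta)$. This means $\ell_1=0$ and $qg_y=\beta$. The second block of \eqref{adj} then reads $\dot q=-qg_z+\alpha$.
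\end{proof}

\begin{proof}[Proof of Lemma~\ref{l.br}]
Let $\mathcal Z$ be the space of smooth fields $X(\zeta,y)$ such that
\begin{equation}\label{zero}
\lambda_d(t)\,X(\zeta_d(t),y_d(t))=0\qquad\text{for all }d\in\cD,\ t\in\R .
\end{equation}
It contains the fields $\partial_i\tilde g$. We show that it is invariant under $\partial_i$ and $\ad_{\tilde g}$.

Fix $X\in\mathcal Z$, $d\in\cD$, $t\in\R$ and $v\in\R^{n_y}$. Let $\vartheta_j$ be smooth functions with values in $[0,1]$ that equal $1$ at $\varphi_tw$ and whose supports shrink to that point. Put $b_j=(0,\vartheta_jv)$. Since $w$ is not an equilibrium, its trajectory visits $\varphi_tw$ at a discrete set of times. So the sequence $b_j$ is vanishing.

For each fixed $j$, we have $d+\sigma b_j\in\cD$ when $|\sigma|$ is small. Differentiating \eqref{zero} at $\sigma=0$ gives, at time $t$,
\[
\delta\lambda\,X+\lambda X_\zeta\,\delta\zeta+\lambda X_y(H\delta\xi+v)=0 .
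\]
As $j\to\infty$, the variations $\delta\lambda$, $\delta\zeta$ and $\delta\xi$ tend to zero. Thus $\lambda X_yv=0$, that is, $\partial_iX\in\mathcal Z$ for all $i$.

Differentiating \eqref{zero} in time gives $\lambda[\tilde g,X]+\lambda X_y\dot y_d=0$. The second term vanishes by what was just proved. Hence $[\tilde g,X]\in\mathcal Z$.
\end{proof}

\section{Proof of Theorem~\ref{t.which}}\label{ap.which}
Let $\psi\in\cK$. Lemma~\ref{l.adj}, with $d=0$, $\alpha=0$ and $\beta=\psi C$, gives a row $q$ that depends linearly on $\psi$ and satisfies $\dot q=-qg_z$ and $qg_y=\psi C$. If $q(w_0)=0$, then $q$ and $\psi$ vanish along a dense trajectory, so $\psi=0$. Thus $\psi\mapsto q(w_0)$ is injective, and $m\le n$. In particular, one choice of $(r,\varepsilon)$ serves for all $\psi\in\cK$.

We next show that $\cK$ is invariant under the flow. Multiply $s$ by a cutoff function that equals $1$ near $W$ and is supported inside the $w$-factor of $P$. Let $\tilde\varphi_a$ be the resulting flow, and let $F_a$ be obtained from $F$ by replacing $w$ with $\tilde\varphi_aw$. If $|a|$ and $\|F-F^\circ\|_r$ are small enough, then $\|F_a-F^\circ\|_r<\varepsilon$. By uniqueness, the steady state of $F_a$ is $\xi_F\circ\varphi_a$. Therefore
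\[
0=\int_W\psi\,(e_F\circ\varphi_a)\,d\mu=\int_W(\psi\circ\varphi_{-a})\,e_F\,d\mu .
\]
So $\psi\circ\varphi_a\in\cK$ for small $|a|$ and, by iteration, for all $a$.

Let the rows of $\Psi:W\to\R^{m\times n_e}$ be an $L^2(\mu)$-orthonormal basis of $\cK$. Composition with $\varphi_t$ is a continuous one-parameter group of isometries of $\cK$. Hence $\Psi\circ\varphi_t=\exp(-\Phi t)\Psi$ for some skew-symmetric $\Phi$. Put $G=\Psi(w_0)$. If a row $a$ satisfies $a\exp(-\Phi t)G\equiv0$, then $a\Psi=0$ by density, and so $a=0$. Thus $(\Phi,G)$ is controllable.

Let $R$ be a right inverse of $(G,\Phi G,\dots,\Phi^{m-1}G)$, and put $\chi=(\Psi,\Phi\Psi,\dots,\Phi^{m-1}\Psi)R$. Then $\chi$ is continuous and $\chi(\varphi_tw_0)=\exp(-\Phi t)$. By density, $\Psi=\chi G$.\hfill$\square$

\section{Proofs of Lemmas~\ref{l.int} and~\ref{l.an}}\label{ap.int}
\begin{proof}[Proof of Lemma~\ref{l.int}]
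We have $\Theta X=\kappa$ for all $(X,\kappa)\in\hS$. Locally, finitely many of these fields $X$ form a frame of $T\cO$. So $\Theta$ is smooth, and it is analytic if the data are. By \eqref{rules},
\[
(\partial_i\Theta)X=-\Theta\,\partial_iX=0 ,
\]
so $\Theta$ does not depend on $y$. For $(X,\kappa),(X',\kappa')\in\hS$, with $L_X$ the Lie derivative,
\[
d\Theta(X,X')=L_X\kappa'-L_{X'}\kappa-\Theta[X,X']=0 .
\]
Thus $\Theta=D\tau$ on the universal cover of $\cO$. The range of $\Theta$ contains all vectors $(-\Phi)^jGC_i$, so $\tau$ is a submersion.

Put $c(z,y)=L_g\tau-\Phi\tau-GCy$. Then $\partial_ic=\Theta\,\partial_ig-GC_i=0$. For $(X,\kappa)\in\hS$,
\[
L_Xc=L_gL_X\tau-L_{[g,X]}\tau-\Phi\kappa=0+\Phi\kappa-\Phi\kappa=0 .
\]
So $c$ is constant. Since $\R^m=\ker\Phi\oplus\ran\Phi$, adding a constant to $\tau$ makes $c\in\ker\Phi$. Two branches of $\tau$ have the same differential and both satisfy \eqref{imp}. They therefore differ by a constant in $\ker\Phi$.
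\end{proof}

\begin{proof}[Proof of Lemma~\ref{l.an}]
(a) Let $\rho$ denote either $\dim\cS$ or $\dim\hS$. Start the perturbed closed loop at $(\varphi_{-N}w,\xi^\circ(\varphi_{-N}w))$, and let $z_N$ be the regulator state after time $N/\varrho$. Uniform attraction gives $z_N\to z_{F,\varrho}(w)$ as $N\to\infty$. By (F3),
\[
\rho(z_N)=\rho(z^\circ(\varphi_{-N}w))=\rho(z^\circ(w)).
\]
Lower semicontinuity gives $\rho(z_{F,\varrho}(w))\le\rho(z^\circ(w))$. Exchanging the two closed loops gives the reverse inequality.

(b) The function $(0,\delta z)$ is the bounded solution of \eqref{var} for the bounded input \eqref{real}. By exponential stability, it is the pointwise limit, as $N\to\infty$, of the solutions with the same input and zero state at time $-N$. The $z$-component of each of these solves \eqref{linreg}, for some input, from the zero state. The columns of $g_y$ belong to $\cS$. So, by (F3) and variation of constants, this component lies in $\cS(z(t))$, and the same holds for the limit.
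\end{proof}

\section{Proof of Theorem~\ref{t.smooth}}\label{ap.smooth}
We first show that the derivative of $d\mapsto(z_d(w),y_d(w))$ at $d=0$ is onto. Fix a target in $\R^n\times\R^{n_y}$. By controllability, \eqref{linreg} has a smooth solution $(\delta z,\delta y)$ that takes this value at $t=0$ and is supported in an arbitrarily short interval. Let $b(t)$ be the corresponding input \eqref{real}.

If $w$ is periodic, take the interval shorter than the period. The periodic extension of $b$ is then the restriction to the trajectory of a smooth function of $w$. In this direction, the derivative equals the target.

If $w$ is not periodic, each compact piece of its trajectory is an embedded arc. So there are smooth, uniformly bounded functions $b_j$ with $b_j(\varphi_tw)=b(t)$ for $|t|\le j$. By exponential stability, the derivatives in the directions $b_j$ converge to the target. The range of the derivative is a subspace of a finite-dimensional space, so it contains the target.

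Apply the inverse function theorem on a suitable finite-dimensional space of perturbations. It shows that the points $(z_d(w),y_d(w))$, $d\in\cD$, cover a neighborhood of $(z^\circ(w),y^\circ(w))$. By Proposition~\ref{p.graph}, $\hS(z,y)$ is a graph on this neighborhood.

Along a trajectory, $\frac d{dt}X-g_zX=[g,X]+X_y\dot y$. By induction, the columns of each $B_j$ are combinations of elements of $\cS$ with smooth time-dependent coefficients. So $\cS(z,y)=\R^n$ at $(z^\circ(w),y^\circ(w))$, and hence nearby. Lemma~\ref{l.int}, applied to a product of small open balls, completes the proof.\hfill$\square$

\section{Proof of Theorem~\ref{t.lie}}\label{ap.lie}
Identify functions on $W$ with $T$-periodic functions, starting from $w_0$. Shrink $\cD$ so that $DJ(y_d)$ is onto for all $d\in\cD$. Let $M_d(t,\sigma)$ be the transition matrix of $g_z$ along the steady state, and put
\[
M_d=M_d(T,0),\qquad R_d\,\delta y=\int_0^TM_d(T,\sigma)\,g_y\,\delta y(\sigma)\,d\sigma .
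\]

\emph{The bound.} Differentiating $J(y_d)=0$ gives $DJ(y_d)\delta y=0$ for every smooth $b$ in \eqref{var}. By density, the same holds for every continuous $b$. By \eqref{real}, the kernel of $DJ(y_d)$ therefore contains every $\delta y$ for which \eqref{linreg} has a $T$-periodic solution. These are the inputs with $R_d\,\delta y\in\ran(I-M_d)$. Comparing codimensions gives
\[
m\le n-\rank(I-M_d)\le n .
\]
From now on, let $m=n$ and let $g$ be analytic. The same comparison shows that $M_d=I$ and that $R_d$ is onto, for all $d\in\cD$. Put $(\bar z,\bar y)=(z^\circ(w_0),y^\circ(w_0))$. By (F3), $\ran R_0\subset\cS(\bar z)$. So $\cS(z)=\R^n$ on $\cO$, and $\cO$ is open.

\emph{Fields that vanish at $\bar z$.} Fix a row $p_0$ and a column $v_0$. The functions $p_d(t)=p_0M_d(T,t)$ and $v_d(t)=M_d(t,0)v_0$ are $T$-periodic, with initial values $p_0$ and $v_0$. Their variations are periodic and solve linear equations on $[0,T]$ from zero initial data. Hence $p_d$ and $v_d$ are diffuse, and their variations are uniformly bounded along vanishing sequences.

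Differentiating $p_0M_dv_0=p_0v_0$ with respect to $d$ gives
\[
\int_0^T(\alpha\,\delta z+\beta\,\delta y)\,dt=0,\qquad
\alpha=\frac{\partial(p\,g_zv)}{\partial z},\quad\beta=\frac{\partial(p\,g_zv)}{\partial y},
\]
where $\alpha$ and $\beta$ are evaluated at $(z_d,y_d,p_d,v_d)$. Lemma~\ref{l.adj} provides a diffuse family $q_d$ with $\dot q_d=-q_dg_z+\alpha$ and $q_dg_y=\beta$. These equations, together with those for $p_d$ and $v_d$, are the hypotheses of Lemma~\ref{l.br} for
\[
\tilde g(z,v,y)=\big(g(z,y),\,g_z(z,y)v\big),\qquad\zeta_d=(z_d,v_d),\qquad\lambda_d=(-q_d,p_d).
\]
The tangent lift $X\mapsto(X,X_zv)$ commutes with brackets and with $\partial_i$. So the bracket space of $\tilde g$ consists of the lifts of the fields in $\cS$. At $d=0$ and $t=0$, Lemma~\ref{l.br} gives
\[
p_0X_z(\bar z,\bar y)v_0=q(0)\,X(\bar z,\bar y)\qquad\text{for all }X\in\cS .
\]
Let $\cL$ be the Lie algebra $\{X(\cdot,\bar y):X\in\cS\}$. Since $p_0$ and $v_0$ are arbitrary, every $X\in\cL$ with $X(\bar z)=0$ also has $X_z(\bar z)=0$.

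These fields therefore form an ideal $\mathcal I$ of $\cL$. Suppose that $\mathcal I\ne\{0\}$. By analyticity, there is a least degree $j\ge1$ of a nonzero Taylor term at $\bar z$ among the elements of $\mathcal I$. Let $X\in\mathcal I$ have such a term $X^{(j)}$. For $X'\in\cL$, the term of degree $j-1$ of $[X',X]\in\mathcal I$ is the derivative of $X^{(j)}$ in the direction $X'(\bar z)$, and it must vanish. These directions span $\R^n$, so $X^{(j)}=0$, a contradiction. Hence $\dim\cL=n$, and a basis of $\cL$ is pointwise independent on $\cO$.

\emph{The group.} The remaining argument is a local form of the equivalence theorem of \cite{Jou}. Put $g_0=g(\cdot,\bar y)$, so that $[g_0,\cL]\subset\cL$. All $y$-derivatives of $g$ of positive order at $\bar y$ lie in the finite-dimensional space $\cL$. By analyticity, $g(\cdot,y)-g_0\in\cL$ for every $y$.

By Lie's theorems, near any point of $\cO$ an analytic chart identifies $\cL$ with the right-invariant fields of a simply connected Lie group $\mathbb G$. The derivation $\ad_{g_0}$ of $\cL$ is induced by a field $\mathcal X_0$ that generates automorphisms of $\mathbb G$. The difference $g_0-\mathcal X_0$ commutes with all right-invariant fields, so it is a left-invariant field $\gamma\mapsto\gamma a$. The field $\gamma\mapsto\gamma a-a\gamma$ generates inner automorphisms, so $\mathcal X(\gamma)=\mathcal X_0(\gamma)+\gamma a-a\gamma$ also generates automorphisms. Then $g(\cdot,y)-\mathcal X$ is right-invariant for every $y$, which is \eqref{lie}.\hfill$\square$

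\begin{thebibliography}{99}
\bibitem{FW} B.~A. Francis and W.~M. Wonham, ``The internal model principle of control theory,'' \emph{Automatica}, vol.~12, 1976.
\bibitem{Dav} E.~J. Davison, ``The robust control of a servomechanism problem for linear time-invariant multivariable systems,'' \emph{IEEE Trans. Autom. Control}, vol.~21, 1976.
\bibitem{MPI} L.~Marconi, L.~Praly, and A.~Isidori, ``Output stabilization via nonlinear Luenberger observers,'' \emph{SIAM J. Control Optim.}, vol.~45, 2007.
\bibitem{BAMP} M.~Bin, D.~Astolfi, L.~Marconi, and L.~Praly, ``About robustness of internal model-based control for linear and nonlinear systems,'' in \emph{Proc. 57th IEEE Conf. Decision and Control}, 2018, pp.~5397--5402.
\bibitem{BAM} M.~Bin, D.~Astolfi, and L.~Marconi, ``About robustness of control systems embedding an internal model,'' \emph{IEEE Trans. Autom. Control}, vol.~68, pp.~1306--1320, 2023; arXiv:2010.08794.
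\bibitem{GP} J.~Ghosh and B.~Paden, ``Nonlinear repetitive control,'' \emph{IEEE Trans. Autom. Control}, vol.~45, 2000.
\bibitem{APM1} D.~Astolfi, L.~Praly, and L.~Marconi, ``Harmonic internal models for structurally robust periodic output regulation,'' \emph{Systems Control Lett.}, 2022.
\bibitem{APM2} D.~Astolfi, L.~Praly, and L.~Marconi, ``Nonlinear robust periodic output regulation of minimum phase systems,'' arXiv:2109.06504, 2021.
\bibitem{HW} J.~S.~A. Hepburn and W.~M. Wonham, ``Error feedback and internal models on differentiable manifolds,'' \emph{IEEE Trans. Autom. Control}, vol.~29, pp.~397--403, 1984.
\bibitem{BI} C.~I. Byrnes and A.~Isidori, ``Limit sets, zero dynamics, and internal models in the problem of nonlinear output regulation,'' \emph{IEEE Trans. Autom. Control}, vol.~48, 2003.
\bibitem{Son} E.~D. Sontag, ``Adaptation and regulation with signal detection implies internal model,'' \emph{Systems Control Lett.}, vol.~50, 2003; see also arXiv:math/0203228.
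\bibitem{BAM24} M.~Bin, D.~Astolfi, and L.~Marconi, ``Robust internal models with a star-shaped attractor are linear,'' \emph{Automatica}, 2024.
\bibitem{SIM} A.~Serrani, A.~Isidori, and L.~Marconi, ``Semiglobal nonlinear output regulation with adaptive internal model,'' \emph{IEEE Trans. Autom. Control}, vol.~46, 2001.
\bibitem{Liv} A.~N. Liv\v sic, ``Cohomology of dynamical systems,'' \emph{Math. USSR Izv.}, vol.~6, 1972.
\bibitem{Cor} J.-M. Coron, ``Linearized control systems and applications to smooth stabilization,'' \emph{SIAM J. Control Optim.}, vol.~32, 1994.
\bibitem{Kre} A.~J. Krener, ``On the equivalence of control systems and the linearization of nonlinear systems,'' \emph{SIAM J. Control}, vol.~11, 1973.
\bibitem{Nag} T.~Nagano, ``Linear differential systems with singularities and an application to transitive Lie algebras,'' \emph{J. Math. Soc. Japan}, vol.~18, 1966.
\bibitem{SJ} H.~J. Sussmann and V.~Jurdjevic, ``Controllability of nonlinear systems,'' \emph{J. Differential Equations}, vol.~12, 1972.
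\bibitem{AS} A.~A. Agrachev and Yu.~L. Sachkov, \emph{Control Theory from the Geometric Viewpoint}. Springer, 2004.
\bibitem{SM} L.~M. Silverman and H.~E. Meadows, ``Controllability and observability in time-variable linear systems,'' \emph{SIAM J. Control}, vol.~5, 1967.
\bibitem{Jou} P.~Jouan, ``Equivalence of control systems with linear systems on Lie groups and homogeneous spaces,'' \emph{ESAIM Control Optim. Calc. Var.}, vol.~16, 2010.
\end{thebibliography}

\end{document}
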